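\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\Ccut}{C_{\mathrm{cut}}}
\newcommand{\state}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{The Classical-Quantum Relay Channel with\\
Quantum Feedback: A Sharp Three-Quarters Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cover and El Gamal showed that the feedback capacity of a classical relay
channel equals the cutset bound. We determine how much of this theorem survives
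for finite-dimensional classical-quantum relay channels, allowing unlimited
quantum feedback from the receiver to the relay and from both to the sender.
The feedback capacity is always at least $3/4$ of the cutset bound, and no
larger constant is possible. The extremal channels are explicit. Their relay
sees a uniformly random string, and their receiver, on its own, sees classical
additive noise. The converse is a single-letter strong converse bound, obtained
by complex interpolation between the two cuts. It also gives channels on which
an $r$-bit link from the relay to the receiver raises the cutset bound by at
least $r-\log3$ bits but raises the feedback capacity by at most $2\log r+2$
bits. A gap already occurs with binary inputs and a single qubit of quantum
output.
\end{abstract}

\section{Introduction}\label{sec:intro}
The \emph{cutset bound} limits the rate of a network by the information that
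can cross each cut between the sender and the receiver. For the classical relay
channel it is not tight in general~\cite{zhang,aleksic,egn}, but feedback makes
it tight.

\begin{thm}[Classical Feedback Capacity~\cite{cover,elgamalkim}]\label{thm:ceg}
Consider a discrete memoryless relay channel with sender input $X_1$, relay
input $X_2$, relay output $Y_2$, and receiver output $Y_3$. If past outputs are
fed back to the sender and the relay, the capacity is
\[
 \max_{p_{X_1X_2}}\min\{I(X_1X_2;Y_3),\,I(X_1;Y_2Y_3|X_2)\}.
\]
\end{thm}

The proof is short. Once the relay has a copy of $Y_3$, the channel is
degraded, and decode-forward coding is optimal.

In a classical-quantum (c-q) relay channel the outputs are quantum systems
$B_2$ and $B_3$. Ding, Gharibyan, Hayden, and Walter~\cite{dghw} used their
multiparty packing lemma to carry the multihop, decode-forward, and partial
decode-forward bounds over to this setting with the classical formulas intact.
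They also proved that the capacity is at most
\begin{equation}\label{eq:cut}
 \Ccut\equiv\max_{p_{X_1X_2}}\min\{I(X_1X_2;B_3),I(X_1;B_2B_3|X_2)\},
\end{equation}
and they closed by proposing the study of relay channels with feedback.

Both halves of Theorem~\ref{thm:ceg} thus have quantum versions. The step that
has none is the copying of $Y_3$, since quantum states cannot in general be
broadcast~\cite{barnum}. This does not settle the matter, as gentle
measurements often substitute for copies in quantum coding theorems. With a
free \emph{quantum} feedback link the receiver may measure gently, return any
part of its memory at any time, and distribute entanglement. Let $\Cfb$ be the
capacity when all such protocols are allowed (see Section~\ref{sec:prelim}).
Our main result identifies the fraction of the classical formula that they
can guarantee.

\begin{thm}[Quantum Feedback Capacity]\label{thm:main}
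Every c-q relay channel with finite input alphabets and finite-dimensional
outputs satisfies
\[
 \tfrac34\,\Ccut\le\Cfb\le\Ccut.
\]
For every integer $k\ge1$ there is such a channel with
\[
 \Ccut\ge4k-\log(3k),\qquad \Cfb\le3k+\log(6k^3).
\]
Hence the infimum of $\Cfb/\Ccut$ over channels with $\Ccut>0$ is exactly
$3/4$.
\end{thm}

The lower bound comes from a simple scheme in which the receiver returns a
fixed fraction of its outputs to the relay. The main task is to show that on
some channels no interactive protocol does appreciably better. An argument that
remains valid for classical channels cannot show this, by
Theorem~\ref{thm:ceg}. We use the coherence of the output instead. We place a
purification of the channel in a holomorphic family indexed by a strip, apply
one cut on each edge of the strip, and interpolate. The resulting bound can lie
far below both cuts of the original channel.

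Savov, Wilde, and Vu~\cite{savov} introduced partial decode-forward coding for
c-q relay channels, and Pereg~\cite{pereg} gave achievable rates for fully
quantum ones. Mizrahi and Pereg~\cite{mizrahi} recently showed that the cutset
bound of a classical, strictly causal relay channel survives entanglement
between the sender and the relay. For point-to-point channels, quantum feedback
yields the entanglement-assisted capacity~\cite{bowen}, with a strong
converse~\cite{cooney}. Classical feedback in a quantum network is considered
in~\cite{levi}. We know of no earlier bound that separates the capacity with
quantum feedback from~\eqref{eq:cut}.

Several of our ingredients have precedents. Mosonyi, Szil\'agyi, and
Weiner~\cite{msw} used matrix geometric means to show that two quantum
hypotheses can be exponentially harder to reject together than separately. This
suggested looking for the same effect between two cuts. Complex interpolation
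is a standard method~\cite{bergh} and has been used for other quantum
converses, for instance in~\cite{cmh}. Our extremal channel is built on a
polynomial analogue of the integer inner product function~\cite{clv}, which
Cheung, Hatami, Hosseini, and Shirley~\cite{chhs} used to separate the
factorization norm from its approximate version. A second family is built on
the hypercube, for which such a separation appears in~\cite{hhh}. We prove all
the estimates that we need for these examples.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:bound} states the
interpolated cutset bound and illustrates it on a qubit.
Section~\ref{sec:app} uses it to prove Theorem~\ref{thm:main}, and then shows
that the cutset bound can exponentially overstate the value of the relay.
Section~\ref{sec:proof} proves the interpolated bound, and
Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}
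All alphabets are finite and all systems are finite-dimensional. Logarithms are
to base~2, $H$ denotes Shannon or von Neumann entropy, and $h_2$ is the binary
entropy. For a vector $\ket\psi$, normalized or not, we write
$\psi=\state\psi$ inside a partial trace.

\smallskip\noindent\textbf{Feedback codes:}
A c-q relay channel is a map $(x_1,x_2)\mapsto\rho^{(x_1x_2)}_{B_2B_3}$. The
sender chooses $x_1$, the relay chooses $x_2$ and obtains $B_2$, and the
receiver obtains $B_3$. In an $(n,2^{nR})$ \emph{feedback code}, the sender
knows a uniformly random message $m\in M$, where $|M|=2^{nR}$. The three
parties have quantum memories of arbitrary size, which start in any joint state
independent of~$m$. Each of the $n$ rounds has four steps.
\begin{enumerate}
\item The receiver applies a quantum channel to its memory and sends quantum
systems to the relay and to the sender.
\item The relay applies an instrument to everything it holds. This produces
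$x_2$ and a quantum system, which it sends to the sender.
\item The sender applies an $m$-dependent instrument to everything it holds,
producing $x_1$.
\item The channel is used. Its outputs $B_2$ and $B_3$ join the memories of the
relay and the receiver, respectively.
\end{enumerate}
The feedback systems are noiseless and of arbitrary size. At the end the
receiver measures a POVM $\{Q^{(m)}\}_{m\in M}$. We write $p_e$ for the average
probability of error, and $\Cfb$ for the supremum of the rates attainable with
$p_e\to0$. We call $R^*$ a \emph{strong converse rate} if every feedback code
satisfies
\[
 1-p_e\le2^{-n(R-R^*)}.
\]
This implies $\Cfb\le R^*$.

\smallskip\noindent\textbf{Packing lemma:}
We need the following case of~\cite[Lemma~3]{dghw}. Let
$\rho_{UXB}=\sum_{u,x}p_{UX}(u,x)\state{ux}\ot\rho_B^{(ux)}$. Draw $u^n$
i.i.d.\ from $p_U$. Given $u^n$, draw at most $2^{nR}$ codewords $x^n(m)$
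independently from $\prod_ip_{X|U}(\cdot|u_i)$. If $R<I(X;B|U)$, then there are
POVMs, depending on $u^n$ and the codewords, that identify each $m$ from
$\bigotimes_i\rho_B^{(u_ix_i(m))}$ with expected error tending to zero. The
variable $U$ may be trivial.

\smallskip\noindent\textbf{Gentle measurement:}
If $\rho$ is a state, $0\le Q\le I$, and $\tr(Q\rho)\ge1-\eps$,
then~\cite{winter,wilde}
\begin{equation}\label{eq:gentle}
 \|\rho-\sqrt Q\rho\sqrt Q\|_1\le2\sqrt\eps.
\end{equation}

\smallskip\noindent\textbf{Three-lines theorem:}
Call a function on the strip $0\le\re\zeta\le1$ \emph{admissible} if it is
bounded, continuous, and holomorphic in the interior. For an admissible
Hilbert-space-valued function $v$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:three}
 \|v(\theta)\|\le\sup_{t\in\mathbb R}\|v(it)\|^{1-\theta}\,
 \sup_{t\in\mathbb R}\|v(1+it)\|^{\theta}.
\end{equation}
This is the scalar theorem~\cite[Lemma~1.1.2]{bergh} applied to
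$\langle u,v(\zeta)\rangle$ for unit vectors~$u$.

\smallskip\noindent\textbf{Fourier norm:}
Expand $f\colon\F_2^d\to\mathbb C$ as
$f(z)=\sum_\xi\hat f(\xi)(-1)^{\xi\cdot z}$, and set
\[
 \|f\|_A\equiv\sum_\xi|\hat f(\xi)|,\qquad \|f\|_\infty\equiv\max_z|f(z)|.
\]
We use three facts.
\begin{enumerate}
\item[(F1)] $\|\one_S\|_A\le\sqrt{|S|}$ for every set $S$, by the
Cauchy--Schwarz inequality and Parseval's identity.
\item[(F2)] $\|f\circ L\|_A\le\|f\|_A$ for every $\F_2$-linear map $L$, since a
character composed with $L$ is a character.
\item[(F3)] Let $|z|$ be the Hamming weight and $g_w(z)=(\tanh w)^{|z|}$, with
$0^0=1$. Then $\|g_w\|_A=1$ for real $w$, and $\|g_w\|_\infty=1$ when
$|\im w|\le\pi/4$.
\end{enumerate}
For (F3), note that $g_w$ is a product of one-bit functions with Fourier
coefficients $(1\pm\tanh w)/2$. For real $w$ these are nonnegative and sum to
one. The second claim follows from
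\[
 |\tanh(s+it)|^2=\frac{\cosh2s-\cos2t}{\cosh2s+\cos2t}.
\]

\section{The Interpolated Cutset Bound}\label{sec:bound}
The usual cutset argument applies both cuts to the same channel and keeps the
smaller bound. In the following statement the two cuts are applied to different
maps, which need not preserve the trace.

\begin{thm}[Interpolated Cutset Bound]\label{thm:interp}
Let $\theta\in(0,1)$. For each input pair of a c-q relay channel, let
$\zeta\mapsto\ket{\psi^{(x_1x_2)}(\zeta)}_{B_2B_3E}$ be an admissible function
with
\[
 \tr_E\psi^{(x_1x_2)}(\theta)=\rho_{B_2B_3}^{(x_1x_2)}.
\]
Suppose that for every real $t$ there are operators $\sigma_t^{(x_2)}$ on
$B_2B_3$ and $\omega_t$ on $B_3$ such that, for all $x_1,x_2$,
\begin{align}
 \tr_E\psi^{(x_1x_2)}(it)&\le\sigma_t^{(x_2)},&
 \tr\sigma_t^{(x_2)}&\le2^{R_0},\label{eq:edge0}\\
 \tr_{B_2E}\psi^{(x_1x_2)}(1+it)&\le\omega_t,&
 \tr\omega_t&\le2^{R_1}.\label{eq:edge1}
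\end{align}
Then $(1-\theta)R_0+\theta R_1$ is a strong converse rate for feedback codes.
\end{thm}

\begin{remark*}
Condition~\eqref{eq:edge0} corresponds to the cut around the sender,
and~\eqref{eq:edge1} to the cut around the receiver. Neither $R_0$ nor $R_1$
has to bound the capacity of the actual channel. This is why their weighted
average can be smaller than both terms of~\eqref{eq:cut}.
\end{remark*}

All our examples have the following form. For $f\colon\F_2^d\to\mathbb C$ and
$x,\kappa\in\F_2^d$, define on a $d$-qubit system $Y$
\[
 \ket{f_x}\equiv\sum_zf(z)\ket{x+z},\qquad
 Z^\kappa\ket y\equiv(-1)^{\kappa\cdot y}\ket y.
\]
Fix an amplitude $\phi$ with $\sum_z|\phi(z)|^2=1$ and a classical channel
$V(y'|x_2)$, called the \emph{link}. The associated \emph{phase-keyed channel}
has $x_1\in\F_2^d$, $B_3=YY'$, and
\begin{align}
 \rho^{(x_1x_2)}={}&2^{-d}\sum_\kappa\state\kappa_{B_2}\ot
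 Z^\kappa\state{\phi_{x_1}}_YZ^\kappa\nonumber\\
 &\ot\sum_{y'}V(y'|x_2)\state{y'}_{Y'}.\label{eq:keyed}
\end{align}
The relay sees only a uniformly random key $\kappa$. Without the key, $Y$ is
dephased and carries the classical value $x_1+z$, where the noise $z$ has
distribution $|\phi|^2$. With the key, one recovers the pure state
$\ket{\phi_{x_1}}$.

Let $\bar\phi\equiv2^{-d}\sum_x\state{\phi_x}$, let $C(V)$ be the capacity of
the link, and put
\[
 a_\phi\equiv d-H(|\phi|^2),\qquad b_\phi\equiv H(\bar\phi).
\]
If $X_1$ is uniform and $X_2$ is an independent optimal input for~$V$, then
\begin{equation}\label{eq:abc}
\begin{gathered}
 I(X_1;B_3|X_2)=a_\phi,\quad I(X_1;B_2B_3|X_2)=b_\phi,\\
 I(X_2;B_3)=C(V).
\end{gathered}
\end{equation}
For arbitrary inputs, $I(X_1X_2;B_3)\le I(X_1;Y)+I(X_2;Y')\le a_\phi+C(V)$.
Also, by concavity and translation symmetry, no mixture of the states
$\ket{\phi_x}$ has entropy above $b_\phi$. Thus
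\begin{equation}\label{eq:keyedcut}
 \Ccut=\min\{a_\phi+C(V),\,b_\phi\}.
\end{equation}
When $\phi=\one_S/\sqrt{|S|}$, we estimate $b_\phi$ through the number
$\mathcal E(S)$ of quadruples in $S^4$ with sum zero. Indeed,
\[
 \tr\bar\phi^2=2^{-d}\sum_x\frac{|S\cap(S+x)|^2}{|S|^2}
 =2^{-d}\frac{\mathcal E(S)}{|S|^2},
\]
and $H(\bar\phi)\ge-\log\tr\bar\phi^2$ gives
\begin{equation}\label{eq:energy}
 d-\log\frac{\mathcal E(S)}{|S|^2}\le b_\phi\le d.
\end{equation}

For these channels Theorem~\ref{thm:interp} becomes a statement about two norms
of a function. Write
\[
 C_\infty(V)\equiv\log\sum_{y'}\max_{x_2}V(y'|x_2).
\]
A noiseless $r$-bit link has $C(V)=C_\infty(V)=r$.

\begin{lem}[Phase-keyed channels]\label{lem:keyed}
Let $\zeta\mapsto F_\zeta$ be an admissible family of functions on $\F_2^d$
with $F_\theta=\phi$ for some $\theta\in(0,1)$. Suppose that
$\|F_{it}\|_A\le\mu_0$ and $\|F_{1+it}\|_\infty\le\mu_1$ for all real~$t$. Then
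\[
 d+\theta\,C_\infty(V)+2\log\big(\mu_0^{1-\theta}\mu_1^\theta\big)
\]
is a strong converse rate for feedback codes over~\eqref{eq:keyed}.
\end{lem}

\begin{example*}
Let $d=1$ and $\phi=(\cos\vartheta,\,i\sin\vartheta)$ with $0<\vartheta<\pi/4$.
The receiver alone sees a binary symmetric channel with crossover probability
$\eps=\sin^2\vartheta$, so $a_\phi=1-h_2(\eps)$. The states $\ket{\phi_0}$ and
$\ket{\phi_1}$ are orthogonal, so $b_\phi=1$. Let the link deliver one bit with
probability $\eta$ and erase it otherwise. Then $C(V)=\eta$ and
$C_\infty(V)=\log(1+\eta)$. By~\eqref{eq:keyedcut}, $\Ccut=1$ as soon as
$\eta\ge h_2(\eps)$.

Now take $F_\zeta=(\cos\vartheta)\,g_{i\pi\zeta/4}$ and
$\theta=4\vartheta/\pi$. Since $\tanh(i\vartheta)=i\tan\vartheta$, we have
$F_\theta=\phi$. By (F3), Lemma~\ref{lem:keyed} applies with
$\mu_0=\mu_1=\cos\vartheta$, and gives
\[
 \Cfb\le1+\log(1-\eps)+\theta\log(1+\eta)
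 \le1-\frac{\eps-\theta\eta}{\ln2}.
\]
Concavity of the sine on $[0,\pi/4]$ gives $\theta\le\sqrt{2\eps}$. Therefore
\[
 \Cfb<1=\Ccut\quad\text{whenever}\quad h_2(\eps)\le\eta<\sqrt{\eps/2}.
\]
This range is nonempty for all small $\eps$. For instance, it contains
$\eta=0.02$ when $\eps=0.001$.
\end{example*}

\section{Application to the Feedback Capacity}\label{sec:app}
We begin by checking that feedback does not invalidate~\eqref{eq:cut}.

\begin{prp}[Cutset Bound with Feedback]\label{prp:cut}
Every c-q relay channel satisfies $\Cfb\le\Ccut$.
\end{prp}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

\begin{remark*}
Equality holds if $B_3$ is classical, meaning that all the \emph{joint} states
$\rho^{(x_1x_2)}_{B_2B_3}$ are block diagonal in one basis of $B_3$. The
receiver then returns a copy of $B_3$, and the decode-forward rate
$\min\{I(X_1X_2;B_3),I(X_1;B_2|X_2)\}$ of~\cite{dghw} applies with $B_2B_3$ in
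place of $B_2$. Our examples show that it is not enough for both marginals to
be diagonal.
\end{remark*}

Theorem~\ref{thm:main} is the combination of Proposition~\ref{prp:cut} with
Propositions~\ref{prp:lower} and~\ref{prp:poly} below, the latter at $r=2k$.

\subsection{Partial Return Scheme}
In each block the receiver first reads the relay's codeword by a gentle
measurement. It then returns a fraction $\lambda$ of its outputs to the relay
and decodes the remainder itself. This adapts the block Markov scheme
of~\cite{cover}.

Fix $p_{X_1X_2}$ and $\lambda\in[0,1]$, and abbreviate
\[
 a=I(X_1;B_3|X_2),\ \ b=I(X_1;B_2B_3|X_2),\ \ c=I(X_2;B_3).
\]
Choose rates
\begin{equation}\label{eq:rates}
 R_p<\min\{\lambda b,c\},\qquad R_q<(1-\lambda)a.
\end{equation}
If a right-hand side is zero, we use a singleton message set instead. There are
$N$ blocks of length $n$. The first $\lfloor\lambda n\rfloor$ positions of a
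block form its \emph{head}, and the others its \emph{tail}.

\smallskip\noindent\textbf{Code}:
For $1\le j<N$ there are messages $p_j$ and $q_j$ of rates $R_p$ and $R_q$. The
values $p_0,p_N,q_N$ are fixed. For block $j$, draw relay codewords
$x_2^n(p_{j-1})$ i.i.d.\ from $p_{X_2}$. Given $x_2^n(p_{j-1})$, use
$p_{X_1|X_2}$ to draw independently a head for every value of $p_j$ and a tail
for every value of $q_j$.

\smallskip\noindent\textbf{Encoding}:
In block $j$ the sender transmits the head indexed by $(p_{j-1},p_j)$ and the
tail indexed by $(p_{j-1},q_j)$. The relay transmits the codeword of its
estimate of $p_{j-1}$.

\smallskip\noindent\textbf{Decoding}:
The packing lemma provides three POVMs for block~$j$.
\begin{enumerate}
\item The first acts on all $n$ systems $B_3$ and finds $p_{j-1}$. It is built
from the relay codewords and the states
$\sum_{x_1}p_{X_1|X_2}(x_1|x_2)\rho_{B_3}^{(x_1x_2)}$.
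\item The second acts on the systems $B_3$ of the tail and finds $q_j$, given
$p_{j-1}$.
\item The third acts on the systems $B_2B_3$ of the head and finds $p_j$, given
$p_{j-1}$.
\end{enumerate}
The receiver performs the first, using the square roots of the POVM elements as
Kraus operators. It then performs the second and sends its head systems to the
relay, which performs the third. Each party uses its own estimate of $p_{j-1}$.

\smallskip\noindent\textbf{Error analysis}:
Fix the messages and the codebook, and suppose that all outcomes in earlier
blocks were correct. Block $j$ then has the intended inputs. Let
$\eps_1,\eps_2,\eps_3$ be the errors of the three POVMs on its undisturbed
output. By~\eqref{eq:rates} and the packing lemma, their expectations over the
codebook tend to zero. For $\eps_1$ we first average over the sender's
codewords, on which the first POVM does not depend.

The last two POVMs act on disjoint systems. By~\eqref{eq:gentle}, all three
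outcomes are therefore correct with probability at least
$1-2\sqrt{\eps_1}-\eps_2-\eps_3$. Jensen's inequality and a union bound over
the $N$ blocks show that the expected error vanishes as $n\to\infty$. We fix a
good codebook and then let $N\to\infty$. This establishes the first inequality
below.

\begin{prp}[Partial Return]\label{prp:lower}
Every c-q relay channel satisfies
\[
 \Cfb\ge\max_{p_{X_1X_2},\,\lambda}
 \big[(1-\lambda)a+\min\{\lambda b,c\}\big]\ge\tfrac34\,\Ccut.
\]
Feedback from the receiver to the relay suffices for this rate.
\end{prp}
\begin{proof}
For a given input distribution, the minimum in~\eqref{eq:cut} is
$\min\{a+c,b\}$, and $a\le b$. If $c\ge b$, then $\lambda=1$ gives the rate
$b$. Otherwise $\lambda=c/b$ gives
\begin{equation}\label{eq:line}
 a+c-\frac{ac}b=b-\frac{(b-a)(b-c)}b.
\end{equation}
If $a+c\le b$, then $ac/b\le(a+c)^2/(4b)\le(a+c)/4$. If $a+c\ge b$, then $b-a$
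and $b-c$ are nonnegative with sum at most $b$, so their product is at most
$b^2/4$. In both cases~\eqref{eq:line} is at least $\frac34\min\{a+c,b\}$.
\end{proof}

\subsection{Polynomial Multiplication Noise}
The last estimate is tight when $a=c=b/2$. We now construct channels with
nearly these parameters on which the partial return scheme is nearly optimal.

Let $\mathcal P_k$ be the space of polynomials over $\F_2$ of degree less
than~$k$. Set $d=4k$, identify $\F_2^d$ with
$\mathcal P_k\times\mathcal P_k\times\mathcal P_{2k}$, and define
\[
 S\equiv\{(f,g,fg):f,g\in\mathcal P_k\},\qquad\phi\equiv2^{-k}\one_S.
\]
Since $|S|=4^k$, we have $a_\phi=2k$. Two properties of $S$ matter. It has few
additive quadruples, which makes $b_\phi$ large. It also has good fingerprints
of every length, which will provide the family $F_\zeta$.

\begin{lem}\label{lem:energy}
$\mathcal E(S)\le3k|S|^2$. Hence $4k-\log(3k)\le b_\phi\le4k$.
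\end{lem}
\begin{proof}
If four points of $S$ sum to zero, their first two coordinates have the form
\begin{gather*}
 (f,g),\quad(f+f',g+g'),\quad(f+f'',g+g''),\\
 (f+f'+f'',g+g'+g'').
\end{gather*}
In characteristic two, the third coordinates sum to $f'g''+f''g'$. So
$\mathcal E(S)/|S|$ is the number of ordered pairs of vectors
$(f',g'),(f'',g'')\in\mathcal P_k^2$ with determinant zero.

Two such vectors are polynomial multiples of one vector $(u,v)$ with coprime
entries. We may take $e=\max\{\deg u,\deg v\}<k$, choosing $(u,v)=(1,0)$ if
both vectors vanish. For each $e$ there are at most $4^{e+1}-4^e=3\cdot4^e$
choices of $(u,v)$. Both multipliers lie in $\mathcal P_{k-e}$, which gives
$4^{k-e}$ choices. Summing over $0\le e<k$ yields at most $3k\,4^k$ pairs. The
bound on $b_\phi$ follows from~\eqref{eq:energy}.
\end{proof}

\begin{lem}\label{lem:scales}
There are functions $w_1,\dots,w_k$ with $\sum_jw_j=\one_S$ and
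\[
 \|w_j\|_A\le\tfrac32\,2^j,\qquad\|w_j\|_\infty\le4k\,2^{-j}.
\]
\end{lem}
\begin{proof}
Put $u_0=0$ and $u_k=\one_S$. For $0<j<k$, let $u_j$ be the acceptance
probability of the usual polynomial identity test:
\[
 u_j(f,g,h)\equiv2^{-j}\,
 \big|\{\alpha\in\F_{2^j}:f(\alpha)g(\alpha)=h(\alpha)\}\big|.
\]
For fixed $\alpha$, evaluation at $\alpha$ is an $\F_2$-linear map to
$\F_{2^j}^3$, and the test asks whether the image lies in a set of size $4^j$.
By (F1), (F2), and averaging over $\alpha$, we get $\|u_j\|_A\le2^j$. This
bound also holds for $j=0$, and for $j=k$ by (F1).

On $S$ we have $u_j=1$ for all $j\ge1$. Off $S$, the polynomial $fg-h$ is
nonzero and has fewer than $2k$ roots. Thus $0\le u_j\le2k\,2^{-j}$ off $S$,
for all $0\le j\le k$.

Let $w_j=u_j-u_{j-1}$. The sum telescopes to $\one_S$, and the first bound is
the triangle inequality. For $j\ge2$, the function $w_j$ vanishes on $S$, and
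off $S$ it is a difference of two numbers in $[0,4k\,2^{-j}]$. Finally,
$\|w_1\|_\infty\le1\le2k$.
\end{proof}

\begin{prp}[Sharpness]\label{prp:poly}
Give the phase-keyed channel with amplitude $2^{-k}\one_S$ a noiseless $r$-bit
link, where $0\le r\le4k$. Then $\Ccut\ge\min\{2k+r,\,4k-\log(3k)\}$, whereas
\[
 2k+\frac r2-\log(3k)\le\Cfb\le2k+\frac r2+\log(6k^3).
\]
The upper bound is a strong converse rate.
\end{prp}
\begin{proof}
The claim about $\Ccut$ follows from~\eqref{eq:keyedcut} and
Lemma~\ref{lem:energy}. For the upper bound on $\Cfb$, define
\[
 F_\zeta\equiv2^{-k}\sum_{j=1}^k2^{j(2\zeta-1)}w_j.
\]
This family is admissible, and $F_{1/2}=\phi$. By Lemma~\ref{lem:scales},
\begin{align*}
 \|F_{it}\|_A&\le2^{-k}\sum_j2^{-j}\|w_j\|_A\le\tfrac32k\,2^{-k}=:\mu_0,\\
 \|F_{1+it}\|_\infty&\le2^{-k}\sum_j2^{j}\|w_j\|_\infty\le4k^2\,2^{-k}=:\mu_1.
\end{align*}
Lemma~\ref{lem:keyed} with $\theta=1/2$ gives the strong converse rate
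\[
 4k+\frac r2+\log(\mu_0\mu_1)=2k+\frac r2+\log(6k^3).
\]
For the lower bound, use the inputs of~\eqref{eq:abc} in
Proposition~\ref{prp:lower}, with $\lambda=r/(4k)$. Then $\lambda b_\phi\le r$,
so the rate is
\[
 (1-\lambda)2k+\lambda b_\phi\ge2k+\frac r2-\log(3k).\qedhere
\]
\end{proof}

On this channel each bit of the link is worth half a bit, up to the logarithmic
terms. To come within $O(\log k)$ of the rate $b_\phi$, the link must carry
$4k-O(\log k)$ bits. That is essentially the whole message, although the
receiver can obtain half of that rate unaided.

\subsection{Single Flip Noise}
Proposition~\ref{prp:lower} guarantees a constant fraction of the total rate.
No such guarantee holds for the \emph{gain} due to the relay.

Let $r\ge2$ and $d=2^r$. Let $S$ be the set of the $d$ strings of weight one,
and let $\phi=\one_S/\sqrt d$. The receiver alone sees the input with one
random bit flipped. With no link, both $\Ccut$ and $\Cfb$ equal $a_\phi=d-r$,
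by~\eqref{eq:keyedcut} and Propositions~\ref{prp:cut} and~\ref{prp:lower}.

\begin{prp}[Logarithmic Gain]\label{prp:cube}
With a noiseless $r$-bit link, this phase-keyed channel satisfies
\[
 \Ccut\ge a_\phi+r-\log3,\qquad \Cfb\le a_\phi+2\log r+2.
\]
The upper bound is a strong converse rate.
\end{prp}
\begin{proof}
Four strings of weight one sum to zero only if they are equal in pairs. So
$\mathcal E(S)\le3d^2$, and the first claim follows from~\eqref{eq:keyedcut}
and~\eqref{eq:energy}.

For the second, set $\theta=1/r$ and
$w(\zeta,s)=\frac\pi4(\theta\cos s+i\zeta\sin s)$. With $g_w$ as in (F3),
define
\[
 F_\zeta\equiv\frac{4}{\pi\theta\sqrt d}\int_0^{2\pi}
 e^{-is}\,g_{w(\zeta,s)}\,\frac{ds}{2\pi}.
\]
Throughout the strip $|\im w(\zeta,s)|\le\pi/4$, and $w(\zeta,s)$ is real when
$\re\zeta=0$. By (F3), the family is admissible, and we may take
$\mu_0=\mu_1=4r/(\pi\sqrt d)$.

At $\zeta=\theta$ we have $w=\frac{\pi\theta}4e^{is}$, so Cauchy's formula
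gives
\[
 F_\theta(z)=\frac1{\sqrt d}\,
 \frac{\partial}{\partial w}(\tanh w)^{|z|}\Big|_{w=0}
 =\frac{\one_S(z)}{\sqrt d}.
\]
Lemma~\ref{lem:keyed} yields the strong converse rate
\[
 d+1+2\log\frac{4r}{\pi\sqrt d}=a_\phi+2\log r+1+2\log\frac4\pi,
\]
and $2\log(4/\pi)<1$.
\end{proof}

\section{Proof of the Interpolated Cutset Bound}\label{sec:proof}
We first deduce Lemma~\ref{lem:keyed} from Theorem~\ref{thm:interp}.

\begin{proof}[Proof of Lemma~\ref{lem:keyed}]
Writing $f=F_\zeta$, let
\begin{align*}
 \ket{\psi^{(x_1x_2)}(\zeta)}\equiv2^{-d/2}\sum_{\kappa,y'}
 &\sqrt{V(y'|x_2)}\,\ket\kappa_{B_2}\ot Z^\kappa\ket{f_{x_1}}_Y\\
 &\ot\ket{y'}_{Y'}\ot\ket{\kappa,y'}_E.
\end{align*}
This vector is linear in $f$, hence admissible. Tracing out $E$
gives~\eqref{eq:keyed} with $f$ in place of $\phi$. In particular, we recover
the channel at $\zeta=\theta$.

Let $\zeta=it$. In the orthonormal basis
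$\ket{e_\xi}=2^{-d/2}\sum_y(-1)^{\xi\cdot y}\ket y$,
\[
 \ket{f_x}=2^{d/2}\sum_\xi\hat f(\xi)(-1)^{\xi\cdot x}\ket{e_\xi}.
\]
For every vector $\ket u$, the Cauchy--Schwarz inequality gives
$|\!\braket{u|f_x}\!|^2\le2^d\|f\|_A\sum_\xi|\hat f(\xi)|\,|\!\braket{u|e_\xi}\!|^2$.
That is,
\[
 \state{f_x}\le\Lambda\equiv2^d\|f\|_A\sum_\xi|\hat f(\xi)|\state{e_\xi}
 \quad\text{for all }x.
\]
Define $\sigma_t^{(x_2)}$ by putting $\Lambda$ in place of $\state{\phi_{x_1}}$
in~\eqref{eq:keyed}. Its trace is $2^d\|f\|_A^2$, so~\eqref{eq:edge0} holds
with $R_0=d+2\log\mu_0$.

Let $\zeta=1+it$. Tracing out $B_2E$ dephases $Y$ and leaves
\begin{align*}
 &\sum_y|f(x_1+y)|^2\state y\ot\sum_{y'}V(y'|x_2)\state{y'}\\
 &\qquad\le\mu_1^2\,I_Y\ot\sum_{y'}\max_{x_2'}V(y'|x_2')\state{y'}.
\end{align*}
So~\eqref{eq:edge1} holds with $R_1=d+2\log\mu_1+C_\infty(V)$. The claim now
follows from Theorem~\ref{thm:interp}.
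\end{proof}

To prove the theorem, we keep the code fixed and vary the channel. The
amplitude for successful decoding then depends holomorphically on $\zeta$,
however many rounds of interaction the code has.

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Fix an $(n,2^{nR})$ feedback code. Define the linear map
\[
 W_\zeta\equiv\sum_{x_1,x_2}\Big(\ket{\psi^{(x_1x_2)}(\zeta)}_{B_2B_3E}
 \ot\ket{x_1x_2}_{E'}\Big)\bra{x_1x_2}.
\]
The map $\mathcal N_\zeta=\tr_{EE'}[W_\zeta(\cdot)W_\zeta^\dagger]$ is
completely positive, and $\mathcal N_\theta$ is the relay channel. Run the code
with $\mathcal N_\zeta$ in step~4 of every round, without renormalizing. Let
$s(\zeta)$ be the resulting weight of correct decoding, averaged over $m$. Thus
$s(\theta)=1-p_e$.

Purify the initial state to $\ket\Omega$, and dilate steps 1--3 of round $j$ to
an isometry $U_j^{(m)}$. Then $s(\zeta)=\|v(\zeta)\|^2$, where
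\[
 v(\zeta)=|M|^{-1/2}\bigoplus_{m\in M}\sqrt{Q^{(m)}}\,
 W_\zeta U_n^{(m)}\cdots W_\zeta U_1^{(m)}\ket\Omega.
\]
Identity factors are suppressed, and each $W_\zeta$ creates fresh systems
$EE'$. The entries of $v(\zeta)$ are polynomials in the entries of the vectors
$\ket{\psi^{(x_1x_2)}(\zeta)}$, with no complex conjugates. Hence $v$ is
admissible. We bound $s$ on the two edges of the strip.

\emph{The edge $\zeta=it$.}
Let $\tau_j^{(m)}\ge0$ be the joint marginal of the relay and the receiver
after round $j$. We claim that there is an operator $\bar\tau_j$, independent
of $m$, with
\begin{equation}\label{eq:induct}
 \tau_j^{(m)}\le\bar\tau_j,\qquad\tr\bar\tau_j\le2^{jR_0}.
\end{equation}
For $j=0$, take the initial marginal. In round $j$, steps 1 and 2 act on this
marginal as an instrument $\{\mathcal I_{x_2}\}$ that does not depend on $m$.
Here the systems sent to the sender are traced out. Step 3 is an instrument on
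the sender's systems, so it only splits each operator into positive parts:
\[
 \mathcal I_{x_2}(\tau_{j-1}^{(m)})=\sum_{x_1}\tau^{(m,x_1x_2)},\qquad
 \tau^{(m,x_1x_2)}\ge0.
\]
After step 4, condition~\eqref{eq:edge0} and the induction hypothesis give
\begin{align*}
 \tau_j^{(m)}&=\sum_{x_1,x_2}\tau^{(m,x_1x_2)}\ot\tr_E\psi^{(x_1x_2)}(it)\\
 &\le\sum_{x_2}\mathcal I_{x_2}(\bar\tau_{j-1})\ot\sigma_t^{(x_2)}
 =:\bar\tau_j.
\end{align*}
Since $\sum_{x_2}\mathcal I_{x_2}$ preserves the trace, \eqref{eq:induct}
follows. Therefore
\[
 s(it)\le\frac1{|M|}\sum_m\tr\big(Q^{(m)}\bar\tau_n\big)\le2^{n(R_0-R)}.
\]

\emph{The edge $\zeta=1+it$.}
Now let $\tau_j^{(m)}$ be the marginal of the receiver alone, and let
$\bar\tau_0$ be its initial value. Step 1 acts on it as a channel $\mathcal D$
that does not depend on $m$. Steps 2 and 3 act on other systems, so they split
$\mathcal D(\tau_{j-1}^{(m)})$ into positive parts $\tau^{(m,x_1x_2)}$.
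By~\eqref{eq:edge1} and induction,
\begin{align*}
 \tau_j^{(m)}&=\sum_{x_1,x_2}\tau^{(m,x_1x_2)}\ot
 \tr_{B_2E}\psi^{(x_1x_2)}(1+it)\\
 &\le\mathcal D(\bar\tau_{j-1})\ot\omega_t=:\bar\tau_j,
\end{align*}
and $\tr\bar\tau_j\le2^{jR_1}$. As before, $s(1+it)\le2^{n(R_1-R)}$.

Squaring~\eqref{eq:three}, we conclude that
\[
 1-p_e=s(\theta)\le2^{n((1-\theta)R_0+\theta R_1-R)}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conc}
The relay bounds of~\cite{dghw} all have the same form as their classical
counterparts. For the feedback capacity this correspondence breaks down, even
with unlimited quantum feedback and prior entanglement, and the worst-case loss
is one quarter of the cutset bound. In our examples the outputs are not
entangled, and each is classical when viewed alone. The receiver can use its
output or let the relay exploit its coherence. On the polynomial channel,
dividing the time between these two uses is optimal up to a logarithmic term.

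We have not found a formula for $\Cfb$ in general. Proposition~\ref{prp:poly}
shows that~\eqref{eq:line} is asymptotically the best guarantee in terms of
$a,b,c$ when $a/b=1/2$, and we leave other ratios open. One can also ask
whether Theorem~\ref{thm:interp}, suitably smoothed and regularized, is always
tight, and what replaces $3/4$ when there are several relays.

\appendix[Proof of the Cutset Bound with Feedback]
The proof of Proposition~\ref{prp:cut} is the standard telescoping argument;
compare~\cite{dghw,mizrahi}.
\begin{proof}
Let $M$ also denote the message register, and let $K_2$ and $K_3$ be the
memories of the relay and the receiver. We may assume that the relay keeps a
copy of $X_2$. Both $I(M;K_3)$ and $I(M;K_2K_3)$ start at zero. By data
processing, neither increases in steps 1--3, because no system enters the
corresponding side of the cut.

In step 4, conditioned on $X_1X_2$, the new output $B_2B_3$ is in a product
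state with everything else. The two quantities therefore increase by
\[
 I(M;B_3|K_3)\le I(MK_3X_1X_2;B_3)=I(X_1X_2;B_3)
\]
and
\begin{align*}
 I(M;B_2B_3|K_2K_3X_2)&\le I(MK_2K_3X_1;B_2B_3|X_2)\\
 &=I(X_1;B_2B_3|X_2),
\end{align*}
respectively. Both right-hand sides are concave in the input distribution of
the round. Summing over the rounds, the final value of $I(M;K_3)$ is at most
$n$ times each term of~\eqref{eq:cut}, evaluated at the average input
distribution. Data processing and Fano's inequality give
$(1-p_e)nR-1\le n\,\Ccut$, which proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{zhang} Z.~Zhang, ``Partial converse for a relay channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{aleksic} M.~Aleksic, P.~Razaghi, and W.~Yu, ``Capacity of a class of
modulo-sum relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{egn} A.~El~Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset
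upper bound on the capacity of the relay channel and applications,''
\emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{cover} T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay
channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp.~572--584, 1979.
\bibitem{elgamalkim} A.~El~Gamal and Y.-H. Kim, \emph{Network Information
Theory}. Cambridge University Press, 2011.
\bibitem{dghw} D.~Ding, H.~Gharibyan, P.~Hayden, and M.~Walter, ``A quantum
multiparty packing lemma and the relay channel,'' \emph{IEEE Trans. Inf.
Theory}, vol.~66, 2020, arXiv:1809.10149.
\bibitem{barnum} H.~Barnum, C.~M. Caves, C.~A. Fuchs, R.~Jozsa, and
B.~Schumacher, ``Noncommuting mixed states cannot be broadcast,''
\emph{Phys. Rev. Lett.}, vol.~76, 1996.
\bibitem{savov} I.~Savov, M.~M. Wilde, and M.~Vu, ``Partial decode-forward for
quantum relay channels,'' in \emph{Proc. IEEE ISIT}, 2012, arXiv:1201.0011.
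\bibitem{pereg} U.~Pereg, ``Quantum relay channels,'' arXiv:2411.16263, 2024.
\bibitem{mizrahi} E.~Mizrahi and U.~Pereg, ``Can quantum entanglement increase
the capacity of a classical relay channel?'' arXiv:2610.25334, 2026.
\bibitem{bowen} G.~Bowen, ``Quantum feedback channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~50, 2004, arXiv:quant-ph/0209076.
\bibitem{cooney} T.~Cooney, M.~Mosonyi, and M.~M. Wilde, ``Strong converse
exponents for a quantum channel discrimination problem and
quantum-feedback-assisted communication,'' \emph{Commun. Math. Phys.},
vol.~344, 2016.
\bibitem{levi} E.~Levi and U.~Pereg, ``Classical feedback in a quantum
network,'' arXiv:2509.16333, 2025.
\bibitem{msw} M.~Mosonyi, Z.~Szil\'agyi, and M.~Weiner, ``On the error
exponents of binary state discrimination with composite hypotheses,''
\emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{bergh} J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces: An
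Introduction}. Springer, 1976.
\bibitem{cmh} M.~Christandl and A.~M\"uller-Hermes, ``Relative entropy bounds
on quantum, private and repeater capacities,'' \emph{Commun. Math. Phys.},
vol.~353, 2017, arXiv:1604.03448.
\bibitem{clv} A.~Chattopadhyay, S.~Lovett, and M.~Vinyals, ``Equality alone
does not simulate randomness,'' in \emph{Proc. CCC}, 2019.
\bibitem{chhs} T.-M. Cheung, H.~Hatami, K.~Hosseini, and M.~Shirley,
``Separation of the factorization norm and randomized communication
complexity,'' in \emph{Proc. CCC}, 2023, pp.~1:1--1:16.
\bibitem{hhh} L.~Hambardzumyan, H.~Hatami, and P.~Hatami, ``Dimension-free
bounds and structural results in communication complexity,'' ECCC Report
TR21-066, 2021.
\bibitem{winter} A.~Winter, ``Coding theorem and strong converse for quantum
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{wilde} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed.
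Cambridge University Press, 2017, Section~9.4.
\end{thebibliography}
\end{document}
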